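\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\out}{\mathcal{O}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\graph}{\operatorname{graph}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Universality of Hamilton--Jacobi flows\\ and failure of path differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first order Hamilton--Jacobi equations whose Hamiltonian is real analytic, semialgebraic, and depends on a finite dimensional parameter $\theta$. Let $g$ be any Lipschitz function on a cube which can be computed in linear space and subexponential time. We prove that there is such an equation whose viscosity solution, started from zero, equals $g(\theta)$ on an open set of space-time, up to an analytic function independent of $\theta$. Path differentiability, which flows of ordinary differential equations inherit from their vector field, is therefore not inherited by flows of first order partial differential equations, even when the data are both analytic and tame. An integral cost may have no conservative gradient, and the gradient method with exact derivatives and arbitrarily small steps may increase it. For computable data, the sets of minimizers of such costs are exactly the nonempty effectively closed sets.
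\end{abstract}

\section{Introduction}

\subsection{General context}

Our object of study is the parametrized partial differential equation (PDE)
\begin{equation}
\partial_t u=H(t,\theta,x,\nabla_x u)\quad\text{on }(0,1)\times\RR^n,\qquad u(0,\theta,x)=0,
\label{eq:main}
\end{equation}
where $\theta\in\RR^k$. Under a standard growth condition on $H$, it has a unique Lipschitz viscosity solution $u(t,\theta,x)$. It is a basic model of nonlinear propagation along characteristics, and it describes moving fronts as well as values of control problems and differential games.

Lipschitz continuity alone does not support a differential calculus: a generic $1$-Lipschitz function has the whole unit ball as Clarke subdifferential at every point \cite{BW}. A calculus is available for \emph{path differentiable} functions, those which admit a conservative gradient \cite{BP}. This class contains all locally Lipschitz functions which are $C^1$, convex, or semialgebraic. Marx and Pauwels \cite{MP} showed that it is stable under taking flows of ordinary differential equations (ODEs), and deduced a nonsmooth adjoint method. They name parametric PDEs as one of their original motivations, and ask for a similar theory under regularity assumptions, beginning with hyperbolic equations.

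\subsection{Universality of the flow}

We examine this question for \eqref{eq:main} under very favorable assumptions. The Hamiltonian is real analytic and semialgebraic in all its arguments, so that it solves a polynomial equation and is described by finitely many numbers.
\begin{center}
Which functions of $\theta$ can such an equation produce?
\end{center}
The answer is that Lipschitz continuity and the cost of computation are the only limitations. Let $g\colon[0,1]^k\to\RR$ be Lipschitz, and suppose that $\nu$ binary digits of $g$ can be computed with memory $O(\nu)$ in time $2^{o(\nu)}$. Theorem \ref{th:main} provides a dimension $n$ and an analytic semialgebraic $H$ such that
\begin{equation}
u(t,\theta,x)=g(\theta)+\varphi(t,x)
\label{eq:rep}
\end{equation}
for all $\theta\in[0,1]^k$ and all $(t,x)$ in a nonempty open set, with $\varphi$ analytic. The identity is exact and holds after a finite time. Since $\theta$ may be regarded as a space variable, \eqref{eq:rep} is also a statement on spatial regularity: the gradient of the solution may be discontinuous at every point of an open set and have no fractional Sobolev regularity there (Corollary \ref{cor:regularity}).

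The proof has three parts. A counter machine writes the digits of a point of the graph of $g$, and we encode its infinite runs in an analytic control problem on a bounded time interval. Analytic penalties are only quadratic near their zeros, so the main difficulty is to make the output insensitive, at first order, to every deviation from a run. Next, maximization over controls would make $H$ nonsmooth. We let the equation perform it, by storing the controls in the slopes of kinks which form from smooth data. This gives finitely many analytic equations to be solved one after the other. Finally we merge them into one, using the formation of a shock as a switch.

\subsection{Optimizing integral costs under PDE constraints}

The simplest PDE counterpart of the optimization problem of \cite{MP} is
\begin{equation}
\min_{\theta\in[0,1]^k}\ L(\theta):=\frac1{|Q|}\int_Q u(t,\theta,x)\,dt\,dx,\qquad\text{where $u$ solves \eqref{eq:main}},
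\label{eq:cost}
\end{equation}
and $Q\subset[0,1]\times\RR^n$ is a box with rational vertices and positive volume.
\begin{center}
Does $L$ have a conservative gradient? What can its minimizers look like?
\end{center}
By \eqref{eq:rep}, $L$ can be any of the functions $g$ above, up to a constant. In general it has no conservative gradient, so no adjoint equation can provide one. Derivatives of smooth approximations of $L$ may accumulate on a whole interval, and exact gradient steps may go uphill (Corollary \ref{cor:cost}). Corollary \ref{cor:argmin} answers the second question completely for computable $H$: the possible sets of minimizers are the nonempty closed sets whose complement can be enumerated by an algorithm.

\subsection{Related work}

For smooth Hamiltonians which are uniformly convex or concave in the gradient variable, solutions are semiconcave or semiconvex \cite{CS}, hence path differentiable. In the convex theory one also has SBV regularity of the gradient \cite{BDR} and subanalyticity for analytic data \cite{Tre}. Less is known without convexity, where Evans \cite{Ev} introduced an adjoint method to study the singularities. Adjoint calculus in the presence of shocks was developed by Ulbrich \cite{Ul} for one dimensional convex conservation laws.

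The closest counterexamples we know are the following. Bianchini, Dutta and Nguyen \cite{BDN} obtain a gradient of unbounded variation for a degenerate convex Hamiltonian, starting from a specially built Lipschitz datum. Tran and Yu \cite{TY} construct a nowhere differentiable continuous solution of a stationary equation with a smooth Hamiltonian. Neither example arises from a Cauchy problem with regular data, and neither prescribes the solution. In finite dimension, parametric optimization of definable functions is compatible with conservative calculus \cite{Pa,BPT}, and every semialgebraic function is the value of a polynomial bilevel program \cite{BLPV}. Lipschitz objectives on which subgradient methods fail were built by hand in \cite{DD}.

Turing machines have been embedded in smooth flows running for an unbounded time \cite{Tao,CMPP}, and in discontinuous flows which perform infinitely many steps in finite time \cite{AM}. Besides the latter idea, we borrow the simulation of tapes by counters \cite{FMR}, the exchange of dimension for smoothness which underlies Kaufman's example \cite{Ka}, and the use of an adjoint variable to make the error in a functional quadratic \cite{PG}. Treating slopes as controls was suggested by the splitting of beliefs in games with incomplete information \cite{CR}.

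\subsection{Organization}

Section \ref{sec:notation} fixes the setting and presents two test functions. Section \ref{sec:prelim} contains the PDE tools, and Section \ref{sec:machine} encodes the graph of $g$ by polynomial penalties. Section \ref{sec:main} combines them to prove the main theorem. Section \ref{sec:consequences} deals with problem \eqref{eq:cost}, and Section \ref{sec:conclusion} lists remaining questions. Three elementary lemmas are proved in Appendix \ref{sec:appendix}.

\section{Notation and definitions}
\label{sec:notation}

\paragraph{Notation.}
We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the usual norms, identify $\CC$ with $\RR^2$, and set $r_-=\max(-r,0)$. The letter $C$ stands for a constant which may change from line to line. We use throughout the functions
\[
\Phi(y)=\sqrt{1+y^2},\qquad \sigma(y)=\frac{y}{\sqrt{1+y^2}},\qquad \rho(y)=\sigma(y)^2,
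\]
and apply $\sigma$ to vectors coordinatewise. The convex conjugate of $\Phi$ is $-\sqrt{1-q^2}$ on $[-1,1]$ and $+\infty$ elsewhere. Moreover $\rho(y)\le|y|/2$, $\rho'^2\le4\rho$ and $\min(1,|y|)\le\sqrt2\,|\sigma(y)|$.

A function is \emph{Nash} if its graph is semialgebraic and it is real analytic on a neighborhood of its domain. We call it \emph{bounded Nash} if, in addition, it is bounded together with its first derivatives.

\paragraph{Path differentiability.}
A \emph{conservative gradient} of a locally Lipschitz function $f$ is a locally bounded set valued map $D$, with closed graph and nonempty values, such that along every absolutely continuous curve $x(\cdot)$ and for almost all $t$, one has $\frac{d}{dt}f(x(t))=v\cdot\dot x(t)$ for all $v\in D(x(t))$. If one exists, $f$ is \emph{path differentiable}. In that case the Clarke subdifferential $\partial^cf$ is a singleton almost everywhere \cite[Theorem 1 and Corollary 1]{BP}.

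\paragraph{Hamilton--Jacobi equations.}
We consider viscosity solutions of $\partial_tu-H(t,x,\nabla u)=0$, where $H\colon[0,1]\times\RR^n\times\RR^n\to\RR$ is locally Lipschitz and satisfies, almost everywhere,
\begin{equation}
|H(t,x,p)|+\|\nabla_{t,x,p}H(t,x,p)\|\le C(1+\|p\|).
\label{eq:growth}
\end{equation}

\begin{definition}[Admissible Hamiltonian]
$H$ is admissible if it is Nash and satisfies \eqref{eq:growth}.
\end{definition}

The parameter $\theta$ is counted among the space variables, and none of our Hamiltonians depends on the corresponding component of $p$. We use the following classical facts, valid under \eqref{eq:growth} on any compact time interval.
\begin{enumerate}[label=(F\arabic*)]
\item For Lipschitz $u_0$, there is a unique Lipschitz solution with datum $u_0$. We denote it by $S_H(t)u_0$ and put $S_H=S_H(1)$. A Lipschitz subsolution which is initially below a Lipschitz supersolution stays below it \cite{CL86,Is}.
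\item If $H=H_1(t,x,p)+H_2(t,y,q)$ and $u_0=u_1(x)+u_2(y)$, the solution is the sum of the two solutions, as one sees by vanishing viscosity. If $H(t,x,y,p,q)$ does not depend on $q$, then for each fixed $y$ the solution solves the equation in $(t,x)$, as one sees by penalizing in $y$.
\item Let $u_0$ be convex and Lipschitz, with conjugate $u_0^*$, and let $H=b'(t)h(q)$ with $b$ monotone. The solution issued from $u_0$ at time $t_0$ is given by Hopf's formula \cite{BE},
\[
u(t,y)=\sup_q\big\{q\cdot y-u_0^*(q)+(b(t)-b(t_0))h(q)\big\}.
\]
\item Let $H=\max_{a\in A}\{\ell(t,x,a)-f(t,x,a)\cdot p\}$, with $A$ compact and $f,\ell$ bounded and Lipschitz. Then $u(t,x)$ is the supremum of $u_0(X(0))+\int_0^t\ell(s,X,a)\,ds$ over measurable controls with values in $A$, where $\dot X=f(s,X,a)$ and $X(t)=x$ \cite{BCD}.
\end{enumerate}

\paragraph{Computable functions.}

\begin{definition}[Efficiently computable function]
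A function $g\colon[0,1]^k\to\RR$ is efficiently computable if a Turing machine, given $\nu\ge1$ and $\theta\in[0,1]^k\cap2^{-\nu}\ZZ^k$, returns an integer within distance $1$ of $2^\nu g(\theta)$, using space $O(\nu)$ and time $2^{o(\nu)}$.
\end{definition}

\subsection{Two functions on which nonsmooth calculus fails}

Cut the binary digits of $\theta\in[0,1]$ into consecutive blocks of lengths $10,11,12,\dots$, and let $N(\theta)$ be the number of blocks whose digits are all equal. The block of length $l$ is constant with probability $2^{1-l}$, so $N$ is finite almost everywhere. Set
\[
g_1(\theta)=\int_0^\theta(-1)^{N(r)}\,dr,\qquad g_2(\theta)=\int_0^\theta\big(2\cdot\mathbf 1_{N(r)=0}-1\big)\,dr.
\]
The next lemma is proved in the appendix.

\begin{lemma}
\label{lem:examples}
The functions $g_1$ and $g_2$ are $1$-Lipschitz and efficiently computable.
\begin{enumerate}[label=(\roman*)]
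\item On every interval, $g_1'$ takes both values $\pm1$ on sets of positive measure, and belongs to no space $W^{s,1}$ with $s>0$. In particular $\partial^cg_1=[-1,1]$ on $(0,1)$.
\item $g_2$ is affine with slope $-1$ near every dyadic point of $(0,1)$, while $g_2(\theta')-g_2(\theta)\ge\theta'-\theta-2^{-7}$ whenever $\theta\le\theta'$.
\end{enumerate}
\end{lemma}

\section{Preliminary results}
\label{sec:prelim}

\subsection{Slopes as controls}

We first allow several equations to be solved in succession.

\begin{definition}[Attainable pair]
\label{def:attainable}
A pair $(W^-,W^+)$ of Lipschitz functions of $(\theta,x)\in\RR^k\times\RR^d$ is attainable if there are auxiliary variables $y\in\RR^m$, a datum $u_0=\sum_{i=1}^m\pm\Phi(y_i)$, admissible Hamiltonians $G_1,\dots,G_l$ in the space variables $(\theta,x,y)$, and an analytic function $\varphi$ on a neighborhood $\Omega$ of $0$ in $\RR^m$, such that
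\[
W^-(\theta,x)\le (S_{G_l}\cdots S_{G_1}u_0)(\theta,x,y)-\varphi(y)\le W^+(\theta,x)\qquad\text{on }\RR^k\times\RR^d\times\Omega.
\]
\end{definition}

The pair $(0,0)$ is attainable. If $(W^-,W^+)$ is attainable, so is $(-W^+,-W^-)$: replace $u_0$ by $-u_0$ and each $G(\cdot,p)$ by $-G(\cdot,-p)$.

Let $\gamma$ maximize $\sqrt{1-q^2}+\rho(q)$ on $[0,1]$. This function equals $1+q^2/2+O(q^4)$, so $\gamma>0$. Fix a rational number $\gamma_0$ with $0<\gamma_0\le\rho(\gamma)-\rho(\gamma/2)$. A \emph{control} is a measurable map $a\colon[0,1]\to[-1,1]^N$. It is \emph{small} if $|a_i(0)|+\operatorname{Var}(a_i)\le\gamma_0$ for all $i$, where $\operatorname{Var}$ is the total variation.

Given bounded Nash functions $f$ and $\ell$ of $(t,\theta,x,a)\in[0,1]\times\RR^k\times\RR^d\times[-1,1]^N$, with values in $\RR^d$ and $\RR$, set
\[
T^aW(\theta,x)=W(\theta,X(0))+\int_0^1\ell(t,\theta,X,a)\,dt,\qquad \dot X=f(t,\theta,X,a),\quad X(1)=x.
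\]
Let $T^+W$ be the supremum of $T^aW$ over all controls, and $T^-W$ the supremum over small controls. Both are Lipschitz when $W$ is, by Gr\"onwall's lemma.

\begin{proposition}
\label{prop:control}
If $(W^-,W^+)$ is attainable, then $(T^-W^-,T^+W^+)$ is attainable.
\end{proposition}

\begin{proof}
Let $U=S_{G_l}\cdots S_{G_1}u_0$ be as in Definition \ref{def:attainable}. Its auxiliary variables are parameters in what follows, and we omit them. Introduce new variables $y\in\RR^{2N}$, with dual variables $q$, and add $\sum_j\Phi(y_j)$ to the datum. By (F2), the first $l$ equations now produce $U+\sum_j\Phi(y_j)$. We append three equations.

The first has Hamiltonian $\sum_j\rho(q_j)$. In each variable, Hopf's formula gives $\max_{|q|\le1}\{qy_j+\sqrt{1-q^2}+\rho(q)\}$. Up to an additive constant, which we discard, the result $U_1$ therefore satisfies
\[
U+\gamma\|y\|_1\le U_1\le U+\|y\|_1.
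\]

The second has the admissible Hamiltonian
\[
G=\ell(t,\theta,x,\mathbf a(q))-f(t,\theta,x,\mathbf a(q))\cdot p,\qquad \mathbf a_i(q)=\rho(q_i)-\rho(q_{N+i}).
\]
We claim that
\begin{equation}
T^-U+\tfrac\gamma2\|y\|_1\le S_GU_1\le T^+U+\|y\|_1.
\label{eq:sandwich}
\end{equation}
Since $G\le\max_a\{\ell-f\cdot p\}$, the upper bound follows from (F1), (F2) and (F4). For the lower bound, take first a piecewise constant small control $a$. By the Jordan decomposition, $a_i=a_i^+-a_i^-$ with $a_i^\pm$ piecewise constant, nondecreasing and valued in $[0,\gamma_0]$. Define nonincreasing functions $r_j\colon[0,1]\to[\gamma/2,\gamma]$ by
\[
\rho(r_i)=\rho(\gamma)-a_i^-,\qquad \rho(r_{N+i})=\rho(\gamma)-a_i^+.
\]
As $\rho$ is even, $\mathbf a(\pm r_1,\dots,\pm r_{2N})=a$ for all choices of signs. Let $V$ solve the transport equation $\partial_tV=\ell(t,\theta,x,a(t))-f(t,\theta,x,a(t))\cdot\nabla_xV$ with $V(0)=U$. On an interval where the $r_j$ are constant, each function $V+\sum_j\pm r_jy_j$ solves the equation with Hamiltonian $G$. By comparison with each of them, the inequality
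\[
S_G(t)U_1\ge V(t)+\sum_jr_j(t)|y_j|
\]
propagates across that interval. It holds at $t=0$, and it survives the jumps because the $r_j$ do not increase. Hence $S_GU_1\ge T^aU+\frac\gamma2\|y\|_1$. An arbitrary small control $a$ is the almost everywhere limit of the piecewise constant small controls $a(\lfloor jt\rfloor/j)$, and $T^aU$ passes to the limit. This proves \eqref{eq:sandwich}.

The third equation has Hamiltonian $-\sum_j\rho(q_j)$. It maps $r|y_j|$ to $\max_{|q|\le r}\{qy_j-\rho(q)\}$. The function $-\rho$ has a unique maximum, at $0$, and it is nondegenerate. By the implicit function theorem, the results for $r=\gamma/2$ and $r=1$ coincide near $y_j=0$ with one analytic function $\psi(y_j)$. By \eqref{eq:sandwich}, (F1) and (F2), the final function minus $\sum_j\psi(y_j)$ lies between $T^-U$ and $T^+U$ for $y$ near $0$. The operators $T^\pm$ are monotone and commute with the addition of constants, which gives the result.
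\end{proof}

\begin{lemma}
\label{lem:pin}
Let $f_1,\dots,f_N$ be bounded Nash functions of $(\theta,x)$. If $(W^-,W^+)$ is attainable, so is $\big(W^--\gamma_0^{-1}\sum_i|f_i|,\ W^+-\sum_i|f_i|\big)$.
\end{lemma}

\begin{proof}
For $f=0$ and $\ell=\gamma_0^{-1}\sum_ia_if_i$, we have $T^-W=W+\sum_i|f_i|$ and $T^+W=W+\gamma_0^{-1}\sum_i|f_i|$. Apply Proposition \ref{prop:control} to $(-W^+,-W^-)$ and change signs again.
\end{proof}

\subsection{Merging two equations}

An analytic Hamiltonian cannot be cut off in time. With one more space variable, it can nevertheless act as two different Hamiltonians in succession.

\begin{proposition}
\label{prop:merge}
Let $G_1,G_2$ be admissible and let $U\colon\RR^n\to\RR$ be Lipschitz. There are $\Lambda>0$, a Hamiltonian $H(\tau,x,y,p,q)$ with $y,q\in\RR$ which is admissible on the time interval $[-1,1]$, and a function $\varphi$ analytic near $(1,0)$, with the following property. The solution issued from $U(x)+\Lambda\Phi(y/\Lambda)$ at $\tau=-1$ satisfies
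\[
u(\tau,x,y)=\big(S_{G_2}(\tau^2)S_{G_1}U\big)(x)+\varphi(\tau,y)
\]
for all $x$ and all $(\tau,y)$ in a fixed neighborhood of $(1,0)$ in $[-1,1]\times\RR$. A component of $p$ which is absent from $G_1$ and $G_2$ is absent from $H$.
\end{proposition}

\begin{proof}
\emph{Step 1: a scalar equation.} Set
\[
h(q)=\big(\rho(q)-\tfrac1{10}\big)^2,\qquad b(\tau)=5\tau^2(\tau-1),\qquad \tau_1=0,\quad \tau_2=\tfrac23,\quad \Delta=\tfrac{20}{27}.
\]
The function $b$ increases from $-10$ to $0$ on $[-1,0]$, decreases to $-\Delta$ on $[0,\tau_2]$, and increases to $0$ on $[\tau_2,1]$. The function $h$ is even, decreases from $1/100$ to $0$ on $[0,1/3]$, and has positive derivative on $(1/3,\infty)$. Since
\[
h''(q)=\frac{-54q^4+64q^2-2}{5(1+q^2)^4},
\]
we have $h''(0)<0$, and $\tilde h:=h\,\mathbf 1_{|q|\ge1/3}$ is convex on $[-1,1]$.

Let $w_1$ be the maximum of $\sqrt{1-q^2}+10h(q)$ on $[0,1]$, attained at $q_1$. This function is at most $1.1$ on $[0,1/3]$ and equals $1.6$ at $q=1$, so $q_1>1/3$. Let $\phi$ solve $\partial_\tau\phi=b'(\tau)h(\partial_y\phi)$ with $\phi(-1,\cdot)=\Phi$. Hopf's formula and comparison give successively
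\begin{align*}
\phi(0,y)&\le w_1+|y|,\\
\phi(\tau_2,y)&\le w_1+\max_{|q|\le1}\{qy-\Delta h(q)\}\le w_1+\max_{|q|\le1}\{qy-\Delta\tilde h(q)\},\\
\phi(\tau,y)&\le\bar\phi(\tau,y):=w_1+\max_{|q|\le1}\{qy-\Delta\tilde h(q)+(b(\tau)+\Delta)h(q)\}\qquad(\tau\ge\tau_2).
\end{align*}
Put $Y_i(\tau,q)=-(b(\tau)-b(\tau_i))h'(q)$ for $i=1,2$. This is the characteristic of slope $q$ through $(\tau_i,0)$. At $(\tau,y)=(1,0)$, the function maximized in $\bar\phi$ is $\Delta(h-\tilde h)$, whose only maximum is at $0$ and is nondegenerate. Hence, near $(1,0)$, $\bar\phi$ is analytic and the maximizer $q$ satisfies
\begin{equation}
|q|<\tfrac14,\qquad y=Y_2(\tau,q),\qquad \bar\phi(\tau,y)=w_1+qy+(b(\tau)+\Delta)h(q).
\label{eq:fan}
\end{equation}

\emph{Step 2: the Hamiltonian.} Set
\[
P_1=\rho(y-Y_1(\tau,q))+(\rho(q)-\rho(q_1))^2,\qquad P_2=\rho(y-Y_2(\tau,q)),\qquad \omega=\frac{P_2}{P_1+P_2}.
\]
We have $Y_1-Y_2=\Delta h'(q)$ and $h'(\pm q_1)\ne0$, so $P_1+P_2$ is bounded below by a positive constant on $[-1,1]\times\RR^2$. Thus $\omega(\tau,y,q)$ is bounded Nash, with
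\[
0\le\omega\le CP_2,\qquad 0\le1-\omega\le CP_1.
\]
Let $R$ bound the Lipschitz constants of $S_{G_1}(t)U$ and $S_{G_2}(t)S_{G_1}U$ for $t\in[0,1]$. Take $M\ge2\sup_{\|p\|\le R}|G_1|+2\sup_{\|p\|\le R}|G_2|$, and define
\begin{gather*}
\hat G_1=-2\tau\,G_1(1-\tau^2,x,p)-M\tau,\qquad \hat G_2=2\tau\,G_2(\tau^2,x,p),\\
H=\Lambda b'(\tau)h(q)+\omega(\tau,y/\Lambda,q)\,\hat G_1+\big(1-\omega(\tau,y/\Lambda,q)\big)\hat G_2.
\end{gather*}
This Hamiltonian is admissible. The function
\[
V(\tau)=\begin{cases}S_{G_1}(1-\tau^2)U+M(1-\tau^2)/2,&\tau\le0,\\ S_{G_2}(\tau^2)S_{G_1}U+M/2,&\tau\ge0,\end{cases}
\]
solves the equation with Hamiltonian $\hat G_1$ on $[-1,0]$ and $\hat G_2$ on $[0,1]$. For $\|p\|\le R$, we have $\hat G_1\ge\hat G_2$ on the first interval and $\hat G_2\ge\hat G_1$ on the second. By (F2), $V+\Lambda\phi(\tau,y/\Lambda)$ is therefore a supersolution for $H$ on each of them, and
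\begin{equation}
u(\tau,x,y)\le V(\tau,x)+\Lambda\bar\phi(\tau,y/\Lambda)\qquad(\tau\ge\tau_2).
\label{eq:upper}
\end{equation}

\emph{Step 3: subsolutions.} For $0<\eta\le\min(q_1-\frac13,\frac1{16})$, consider the smooth functions
\[
\psi_{i,q}(\tau,y)=w_1+qy+(b(\tau)-b(\tau_i))h(q)-\eta(\tau+2)\rho(y-Y_i(\tau,q)).
\]
Write $\psi=\psi_{i,q}$ and $\varrho=\rho(y-Y_i(\tau,q))$. The constants below do not depend on $q$, $\eta$ or $\Lambda$. We have $|\partial_y\psi-q|^2\le36\eta^2\varrho$, and so
\[
\partial_\tau\psi=b'(\tau)\big[h(q)+h'(q)(\partial_y\psi-q)\big]-\eta\varrho\le b'(\tau)h(\partial_y\psi)+(C\eta^2-\eta)\varrho.
\]
The functions $\sqrt\rho$, $\rho$ and $h'$ are Lipschitz. At the point $(\tau,y,\partial_y\psi)$, it follows that $\omega\le C\varrho$ if $i=2$, and that $1-\omega\le C\varrho$ if $i=1$ and $q=\pm q_1$. Also $|\hat G_1-\hat G_2|\le C$ for $\|p\|\le R$. Fix $\eta$ small, and then $\Lambda$ large, so that $C\eta^2-\eta+C/\Lambda\le0$. Then $V+\Lambda\psi_{i,q}(\tau,y/\Lambda)$ is a subsolution for $H$ on $[-1,0]$ if $i=1$ and $q=\pm q_1$, and on $[0,1]$ if $i=2$.

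We apply comparison three times to bound $v(\tau,x,y)=(u(\tau,x,\Lambda y)-V(\tau,x))/\Lambda$ from below.
\begin{itemize}
\item At $\tau=-1$, $\psi_{1,\pm q_1}\le\pm q_1y+\sqrt{1-q_1^2}\le\Phi(y)=v$. Hence at $\tau=0$, $v\ge w_1+q_1|y|-2\eta\rho(y)\ge w_1+|y|/3$.
\item Since $h(\pm\frac13)=h'(\pm\frac13)=0$, this bound dominates $\psi_{2,\pm1/3}(0,\cdot)$. Hence at $\tau=\tau_2$, $v\ge w_1+|y|/3-\frac83\eta\rho(y)\ge w_1+|y|/4$.
\item This bound dominates $\psi_{2,q}(\tau_2,\cdot)$ for all $|q|\le1/4$. Hence $v\ge\psi_{2,q}$ on $[\tau_2,1]$ for all these $q$.
\end{itemize}
For $(\tau,y)$ near $(1,0)$, choosing $q$ as in \eqref{eq:fan} yields $v\ge\bar\phi$. Thus \eqref{eq:upper} is an equality near $(1,0)$, and we take $\varphi(\tau,y)=M/2+\Lambda\bar\phi(\tau,y/\Lambda)$.
\end{proof}

\section{Encoding a function by polynomial penalties}
\label{sec:machine}

In this section, $g\colon[0,1]^k\to\RR$ is Lipschitz and efficiently computable.

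\subsection{Counter systems}

A \emph{counter system} consists of an integer $s_0\ge1$, a point $\bar z\in\ZZ^d$ and a finite set $E$ of instructions. Each $e\in E$ has a displacement $v_e\in\ZZ^d$, an emission $o_e\in\mathbb Q^{k+1}$, and a guard $B_e\subset\RR^d$, which is a product of closed intervals with integer or infinite endpoints. A \emph{run} is a finite or infinite sequence $e_{s_0},e_{s_0+1},\dots$ such that the points defined by $z_{s_0}=\bar z$ and $z_{j+1}=z_j+v_{e_j}$ satisfy $z_j\in B_{e_j}$. The \emph{output} of an infinite run is
\[
\sum_{j\ge s_0}\big(j^{-40}-(j+1)^{-40}\big)\,o_{e_j}.
\]

\begin{lemma}
\label{lem:counter}
There is a counter system in which every finite run, including the empty one, extends to an infinite run, and whose set of outputs is $\graph g$.
\end{lemma}

The proof is in the appendix. The exponent $40$ only needs to be large. It is paid for by the number of counters, and the exponents appearing below do not depend on that number.

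\subsection{Continuous time signals}

Fix such a system. Write the rational polyhedron $B_e+[0,1]v_e$ as $\{z: A(z)\ge0\text{ for all }A\in\mathcal A_e\}$, where $\mathcal A_e$ is a finite set of affine functions with integer coefficients. By convexity of $B_e$,
\begin{equation}
z\in B_e\iff A(z)\ge0\text{ and }A(z+v_e)\ge0\text{ for all }A\in\mathcal A_e.
\label{eq:guard}
\end{equation}
Set
\[
c_0(s)=\exp(2\pi\ii s),\qquad \kappa=1-\re c_0=\tfrac12|c_0-1|^2,\qquad F(s)=\frac{40}s+\frac{40\cdot41\cdot42}{4\pi^2s^3}.
\]
Then $s^{-40}F=F_0+F_0''/(4\pi^2)$ with $F_0=40s^{-41}$. Since $\kappa$ and $\kappa'$ vanish at integers and $\kappa''=4\pi^2(1-\kappa)$, two integrations by parts on $I_j=[j,j+1]$ give
\begin{equation}
\int_{I_j}s^{-40}F\kappa\,ds=j^{-40}-(j+1)^{-40}.
\label{eq:weights}
\end{equation}
Note also that $\int_{I_j}\kappa=1$.

A \emph{signal} consists of the following functions of $s\in[s_0,\infty)$:
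\begin{itemize}
\item a locally Lipschitz state $\xi=(c,\mu,z,\lambda)$, made of a clock $c\in\CC$, a memory $\mu\in\CC^E$, counters $z\in\RR^d$ and an adjoint variable $\lambda\in\CC^{k+1}$;
\item measurable real selectors $\alpha_e$ and slacks $\beta_{e,A}$, for $e\in E$ and $A\in\mathcal A_e$.
\end{itemize}
We put $w=(\xi,\xi',\alpha,\beta)$ and require $s^{-5}w$ to be essentially bounded. With $\mathbf o(\alpha)=\sum_e\alpha_e^2(3-2\alpha_e)o_e$, the \emph{residual} $R$ is the vector with components
\begin{align*}
R_1&=c'-2\pi\ii c, & R_2&=\lambda'+(2\pi\ii-40/s)\lambda+F\mathbf o(\alpha),\\
R_{3,e}&=\alpha_e(1-\alpha_e), & R_4&=\textstyle\sum_e\alpha_e-1,\\
R_{5,e}&=\mu_e-\alpha_e(c-1), & R_{6,e}&=\mu_e'-2\pi\ii\alpha_ec,\\
R_7&=z'-(1-\re c)\textstyle\sum_e\alpha_ev_e, & R_{8,e,A}&=\alpha_eA(z)-\beta_{e,A}^2.
\end{align*}
The \emph{cost} and the \emph{output} of the signal are
\begin{align*}
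\cost&=\|c(s_0)-1\|_1+\|z(s_0)-\bar z\|_1+\int_{s_0}^\infty s^{-32}\|R\|^2\,ds,\\
\out&=\int_{s_0}^\infty s^{-40}\big[F\,(1-\re c)\,\mathbf o(\alpha)+\re(R_1\lambda)\big]\,ds\ \in\RR^{k+1}.
\end{align*}
The residual has degree at most $3$ in $w$ and the bracket has degree at most $4$, so both integrals converge. The point of the next result is that the bound in (ii) is linear in $\cost$, although $\cost$ is quadratic in $R$.

\begin{proposition}
\label{prop:signal}
\begin{enumerate}[label=(\roman*)]
\item There is $C$ such that every point of $\graph g$ is the output of a signal of zero cost, for which the supremum norm and the variation of $w$ on each $I_j$ are at most $Cj$.
\item For every $M$, there is $C$ such that all signals with $\|w\|\le Ms^5$ satisfy $\dist(\out,\graph g)\le C\cost$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take an infinite run with the desired output. For $s\in[j,j+1)$, let $\alpha_e=\mathbf 1_{e=e_j}$ and
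\begin{gather*}
c=c_0,\qquad \mu_e=\alpha_e(c_0-1),\qquad z=z_j+v_{e_j}\int_j^s\kappa,\qquad \beta_{e,A}=\sqrt{\alpha_eA(z)},\\
\lambda(s)=s^{40}\int_s^\infty c_0(r-s)\,r^{-40}F(r)\,\mathbf o(\alpha(r))\,dr.
\end{gather*}
The state is locally Lipschitz and the cost is zero. By \eqref{eq:weights}, $\out$ is the output of the run. The function $\lambda$ is bounded uniformly over runs. Inside $I_j$, the quantities $\xi,\xi',\xi''$ are $O(j)$, $\alpha$ is constant, and each $\beta_{e,A}$ is monotone and $O(j)$. This gives the bounds on $w$.

(ii) The constants in this proof depend only on $M$ and on the counter system.

\emph{Step 1: removing the clock error.} Let $\delta=c-c_0$, so that $\delta'=2\pi\ii\delta+R_1$. As $\delta(s_0)$ is bounded, $|\delta(s_0)|^2\le C\cost$. By the Cauchy--Schwarz inequality,
\begin{equation}
|\delta(s)|\le|\delta(s_0)|+\int_{s_0}^s|R_1|\le Cs^{33/2}\cost^{1/2}.
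\label{eq:delta}
\end{equation}
The definition of $R_2$ gives $(s^{-40}\delta\lambda)'=s^{-40}[\delta R_2-\delta F\mathbf o(\alpha)+R_1\lambda]$, and $s^{-40}\delta\lambda$ tends to $0$ at infinity. Since $1-\re c=\kappa-\re\delta$, we obtain
\[
\out=\int_{s_0}^\infty s^{-40}F\kappa\,\mathbf o(\alpha)\,ds-\re\Big(s_0^{-40}\delta(s_0)\lambda(s_0)+\int_{s_0}^\infty s^{-40}\delta R_2\,ds\Big).
\]
The boundary term has norm at most $C\cost$. So has the last integral, by \eqref{eq:delta} and the Cauchy--Schwarz inequality. Let $\bar\alpha_e=\mathbf 1_{\alpha_e\ge1/2}$. Then
\begin{equation}
|\alpha_e-\bar\alpha_e|\le2|R_{3,e}|,\qquad |\alpha_e^2(3-2\alpha_e)-\bar\alpha_e|\le8R_{3,e}^2,
\label{eq:round}
\end{equation}
and consequently
\begin{equation}
\Big\|\out-\int_{s_0}^\infty s^{-40}F\kappa\sum_e\bar\alpha_eo_e\,ds\Big\|\le C\cost.
\label{eq:ideal}
\end{equation}

\emph{Step 2: one instruction per period.} Let $\varepsilon\in(0,1)$ be a small constant, on which the constants $C$ of Steps 2 and 3 do not depend. Let $J$ be the first integer $j\ge s_0$ such that $j^{35}\cost>\varepsilon$, with $J=\infty$ if $\cost=0$. Fix $j$ with $s_0\le j<J$, and put $\varepsilon_j=j^{33}\cost\le\varepsilon/j^2$. By \eqref{eq:delta},
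\[
\int_{I_j}\|R\|^2+\sup_{I_j}|\delta|^2\le C\varepsilon_j.
\]
In particular $|c|\le C$ on $I_j$. Replacing $\alpha$ by $\bar\alpha$ and $c$ by $c_0$ in the residuals, and using \eqref{eq:round}, we see that the functions
\begin{equation}
r_1=\mu_e-\bar\alpha_e(c_0-1),\qquad r_2=\mu_e'-\bar\alpha_ec_0',\qquad \sum_e\bar\alpha_e-1,\qquad z'-\kappa\sum_e\bar\alpha_ev_e
\label{eq:small}
\end{equation}
have norm at most $C\varepsilon_j^{1/2}$ in $L^2(I_j)$.

Fix $e$, and let $f=\mu_e/(c_0-1)$ on the interior of $I_j$. Then
\[
f-\bar\alpha_e=\frac{r_1}{c_0-1},\qquad f'=\frac{r_2(c_0-1)-r_1c_0'}{(c_0-1)^2},
\]
so $\int_{I_j}\kappa|f-\bar\alpha_e|^2+\int_{I_j}\kappa^2|f'|^2\le C\varepsilon_j$. Lemma \ref{lem:hardy} yields $\int_{I_j}\kappa\,|\bar\alpha_e-f(j+\frac12)|^2\le C\varepsilon_j$. Let $\hat\alpha_e$ be a point of $\{0,1\}$ closest to $f(j+\frac12)$. The other point is at distance at least $1/2$ from $f(j+\frac12)$, hence
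\begin{equation}
\int_{I_j}\kappa\,|\bar\alpha_e-\hat\alpha_e|\,ds\le C\varepsilon_j.
\label{eq:digit}
\end{equation}
By \eqref{eq:small} and \eqref{eq:digit}, the integer $\sum_e\hat\alpha_e-1$ has modulus at most $C\varepsilon^{1/2}$. It vanishes if $\varepsilon$ is small. There is then a unique $e_j\in E$ with $\hat\alpha_{e_j}=1$.

\emph{Step 3: the instructions form a run.} Define $z_{s_0}=\bar z$, $z_{j+1}=z_j+v_{e_j}$, and $\hat z(s)=z_j+v_{e_j}\int_j^s\kappa$ on $I_j$. By \eqref{eq:small} and \eqref{eq:digit}, for $j<J$,
\[
\sup_{I_j}\|z-\hat z\|\le\cost+C\sum_{l\le j}\varepsilon_l^{1/2}\le\cost+Cj\varepsilon_j^{1/2}\le C\varepsilon^{1/2}.
\]
Let $e=e_j$ and $A\in\mathcal A_e$. Where $\bar\alpha_e=1$, we have $\alpha_e\ge1/2$ and $\alpha_eA(z)\ge-\|R\|$, so $A(\hat z)_-\le2\|R\|+C\varepsilon^{1/2}$. The integral of $\kappa$ over the rest of $I_j$ is at most $C\varepsilon$, by \eqref{eq:digit}. Changing variables,
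\[
\int_0^1\min\{1,A(z_j+rv_e)_-\}\,dr=\int_{I_j}\kappa\min\{1,A(\hat z)_-\}\,ds\le C\varepsilon^{1/2}.
\]
The slope of $r\mapsto A(z_j+rv_e)$ belongs to a fixed finite set. If one of the integers $A(z_j)$, $A(z_j+v_e)$ were negative, the left side would exceed a fixed positive constant. We fix $\varepsilon$ small enough to exclude this. Then $z_j\in B_{e_j}$ by \eqref{eq:guard}, so $(e_j)_{j<J}$ is a run.

\emph{Step 4: conclusion.} Extend this run to an infinite one if $J<\infty$. Its output belongs to $\graph g$. We compare it with the integral in \eqref{eq:ideal}, using \eqref{eq:weights} and \eqref{eq:digit} for $j<J$, and the boundedness of the emissions for $j\ge J$. The difference is at most
\[
C\sum_{j<J}j^{-41}\varepsilon_j+CJ^{-40}\le C\cost+C\cost/\varepsilon,
\]
because $J^{-35}\le\cost/\varepsilon$. Together with \eqref{eq:ideal}, this proves (ii).
\end{proof}

\section{Universality of the flow}
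\label{sec:main}

\begin{theorem}
\label{th:main}
Let $g\colon[0,1]^k\to\RR$ be Lipschitz and efficiently computable. There are an integer $n$, an admissible Hamiltonian $H(t,\theta,x,p)$, a time $T<1$, an open neighborhood $\Omega$ of $0$ in $\RR^n$ and an analytic function $\varphi$, such that the solution of \eqref{eq:main} satisfies
\[
u(t,\theta,x)=g(\theta)+\varphi(t,x)\qquad\text{for all }(t,\theta,x)\in[T,1]\times[0,1]^k\times\Omega.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: signals from a control system.} We use the objects of Section \ref{sec:machine}. Put $t=1-s_0/s\in[0,1)$ and $r=1/s=(1-t)/s_0$, so that $ds=dt/(s_0r^2)$. Let $X$ be a real vector with the dimension of $\xi$. Given $M>0$, a control $a=(a^1,a^2)$ and a solution of $\dot X=a^1$ define a signal through
\[
\xi=Ms^5\sigma(X),\qquad(\alpha,\beta)=Ms^5a^2.
\]
With coordinatewise products, $r^5\xi'=M(5r\sigma(X)+s_0r^2\sigma'(X)a^1)$. Thus $r^5w$ is a bounded Nash function of $(t,X,a)$, up to and including $t=1$. The residual and the bracket in $\out$ are polynomials in $r$ and $w$, of degrees at most $3$ and $4$ in $w$. Therefore
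\[
\int_{s_0}^\infty s^{-32}\|R\|^2ds=\int_0^1\Gamma(t,X,a)\,dt,\qquad \out=\int_0^1D(t,X,a)\,dt,
\]
where $\Gamma=\|r^{15}R\|^2/s_0$ and $D=(D_1,\dots,D_{k+1})$ are bounded Nash.

Consider a signal given by Proposition \ref{prop:signal}(i). For large $M$, it is obtained from
\[
X=\sigma^{-1}\Big(\frac{r^5\xi}M\Big),\qquad a^1=(\sigma^{-1})'\Big(\frac{r^5\xi}M\Big)\,\frac{r^3\xi'-5r^4\xi}{Ms_0},\qquad a^2=\frac{r^5(\alpha,\beta)}M,
\]
with $X(1)=0$ and $a(1)=0$. For $s\in I_j$, the supremum and the variation of $a$ are at most $C/(Mj^2)$. We fix $M$ so large that all these controls are small.

\emph{Step 2: an attainable pair.} Take $x=(X,\vartheta)$ with $\vartheta\in\RR^k$, and let $K>0$. Starting from $(0,0)$, we perform four operations.
\begin{enumerate}[label=(\alph*)]
\item Apply Lemma \ref{lem:pin} to the real components of $K(c-1)$, $K(z-\bar z)$ and $K\sigma(\vartheta)$, where $c$ and $z$ are read from $\xi=Ms_0^5\sigma(X)$.
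\item Apply Proposition \ref{prop:control} with $\dot X=a^1$, $\dot\vartheta=(D_1,\dots,D_k)$ and $\ell=D_{k+1}-K\Gamma$.
\item Apply Lemma \ref{lem:pin} to the components of $K\sigma(\vartheta-\theta)$.
\item Apply Proposition \ref{prop:control} with $\dot x=2a/\gamma_0$ and $\ell=0$.
\end{enumerate}
Call the resulting attainable pair $(W^-,W^+)$, and fix $\theta\in[0,1]^k$.

Take the small control whose signal has zero cost and output $(\theta,g(\theta))$, and start from $\vartheta=0$. The trajectory ends at $(X,\vartheta)=(0,\theta)$, and all penalties vanish. After (c), the lower function is thus at least $g(\theta)$ at this point. In (d), a constant small control joins this point to any $x$ with $\|x\|_\infty\le1$. Hence
\begin{equation}
W^-(\theta,x)\ge g(\theta)\qquad\text{if }\|x\|_\infty\le1.
\label{eq:Wlow}
\end{equation}

On the other hand, $W^+(\theta,x)$ is at most the supremum of
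\[
\out_{k+1}-K\mathcal E,\qquad \mathcal E:=\cost+\sum_{i=1}^k\big(|\sigma(\vartheta_i)|+|\sigma(\vartheta_i+\out_i-\theta_i)|\big),
\]
over all $\vartheta\in\RR^k$ and all signals of Step 1. For such a signal, Proposition \ref{prop:signal}(ii) gives $\tilde\theta\in[0,1]^k$ with $\|\out-(\tilde\theta,g(\tilde\theta))\|\le C\cost$. Then
\[
|\tilde\theta_i-\theta_i|\le\min\big\{1,\ C\cost+|\vartheta_i|+|\vartheta_i+\out_i-\theta_i|\big\}\le C\mathcal E.
\]
As $g$ is Lipschitz, $\out_{k+1}\le g(\theta)+C\mathcal E$, with $C$ independent of $K$ and $\theta$. Choosing $K\ge C$, we get
\begin{equation}
W^+(\theta,x)\le g(\theta).
\label{eq:Wup}
\end{equation}
By \eqref{eq:Wlow} and \eqref{eq:Wup}, the data in Definition \ref{def:attainable} satisfy
\[
(S_{G_l}\cdots S_{G_1}u_0)(\theta,x,y)=g(\theta)+\varphi(y)
\]
for $\theta\in[0,1]^k$ and $(x,y)$ in a neighborhood of $0$.

\emph{Step 3: a single equation.} Append $G_{l+1}=0$. Merge $G_1$ and $G_2$ by Proposition \ref{prop:merge}, and rescale time to $[0,1]$. Merge the result with $G_3$, and continue in this way up to $G_{l+1}$. The variables introduced by earlier mergers do not appear in the next $G_i$. By (F2) they are parameters for $S_{G_i}$, so each merger only adds an analytic function of its own variable near $0$. In the last merger, $S_{G_{l+1}}(\tau^2)$ is the identity.

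Write now $x\in\RR^n$ for all space variables except $\theta$. We have obtained an admissible $\tilde H$ whose solution $\tilde u$ equals $g(\theta)$ plus an analytic function of $(t,x)$, for $\theta\in[0,1]^k$ and $(t,x)$ near $(1,0)$. Its datum $\tilde u_0(x)$ is a sum of terms $\pm(\Lambda_i^2+x_i^2)^{1/2}$, so $\nabla\tilde u_0$ is bounded Nash. Hence
\[
H(t,\theta,x,p)=\tilde H(t,\theta,x,p+\nabla\tilde u_0(x))
\]
is admissible, and $u=\tilde u-\tilde u_0$ is the required solution of \eqref{eq:main}.
\end{proof}

\begin{remark}
\label{rem:computable}
All the large constants chosen above may be taken to be integers. Then $H$ is a finite expression built from arithmetic operations, square roots, rational numbers, $\pi$ and the algebraic number $q_1$. In particular $H$ is computable, meaning that an algorithm evaluates it to any prescribed accuracy.
\end{remark}

Regarding $\theta$ as a space variable, we obtain a statement without parameters.

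\begin{corollary}
\label{cor:regularity}
There are an admissible $H$, a time $T<1$ and a nonempty open set $O$, such that the following holds for $t\in[T,1]$ and $u=S_H(t)0$. On no open ball in $O$ is $u$ path differentiable, and on no such ball does $\nabla u$ belong to $W^{s,1}$ for any $s>0$. Moreover $\partial^cu$ is a segment of length $2$ at every point of $O$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:main} to $g_1$, and let $O=(0,1)\times\Omega$. On $O$, $\partial_\theta u=g_1'(\theta)$ and $\partial^cu=[-1,1]\times\{\nabla_x\varphi\}$. The assertions follow from Lemma \ref{lem:examples}(i).
\end{proof}

\section{Consequences: integral costs with parameterized PDE constraints}
\label{sec:consequences}

\subsection{Conservative gradients and small step methods}

\begin{corollary}
\label{cor:cost}
Every efficiently computable Lipschitz function on $[0,1]^k$ is, up to an additive constant, the cost $L$ of a problem \eqref{eq:cost} with admissible $H$. In particular, each of the following occurs for some such problem with $k=1$.
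\begin{enumerate}[label=(\roman*)]
\item $\partial^cL=[-1,1]$ on $(0,1)$, and $L$ has no conservative gradient on any interval. If differentiable functions $L_j$ converge pointwise to $L$, then for all $\theta\in(0,1)$ and $v\in[-1,1]$ there are $\theta_j\to\theta$ with $L_j'(\theta_j)\to v$.
\item For every dyadic $\theta_0\in(0,1)$ and all positive dyadic step sizes $\alpha_j$, the gradient method $\theta_{j+1}=\theta_j-\alpha_jL'(\theta_j)$ only meets points near which $L$ is affine, and
\[
L(\theta_j)\ge L(\theta_0)+\sum_{i<j}\alpha_i-2^{-7},
\]
as long as the iterates stay in $(0,1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion is Theorem \ref{th:main} with $Q\subset[T,1]\times\Omega$.

For (i), take $g=g_1$ and use Lemma \ref{lem:examples}(i). Given $\eta\in(0,1)$, every neighborhood of $\theta$ contains two pairs of points at which the difference quotients of $L$ are respectively above $1-\eta$ and below $-1+\eta$. The same holds for $L_j$ when $j$ is large. By the mean value theorem and Darboux's theorem, $L_j'$ takes all values of $[-1+\eta,1-\eta]$ in the interval spanned by these points. A diagonal argument gives $\theta_j$.

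For (ii), take $g=g_2$. By induction and Lemma \ref{lem:examples}(ii), $\theta_j$ is dyadic and $\theta_{j+1}=\theta_j+\alpha_j$. The same lemma gives the inequality.
\end{proof}

Item (i) applies to any differentiable approximation of the cost, whether it comes from vanishing viscosity or from a discretization. For ODE constraints with path differentiable data, by contrast, the adjoint method produces a conservative gradient \cite{MP}.

\subsection{Sets of minimizers}

A set $Z\subset[0,1]^k$ is \emph{effectively closed} if a Turing machine lists open cubes $Q_1,Q_2,\dots$ with dyadic vertices, finitely or infinitely many, such that $Z=[0,1]^k\setminus\bigcup_jQ_j$.

\begin{corollary}
\label{cor:argmin}
A nonempty set $Z\subset[0,1]^k$ is the set of minimizers of a problem \eqref{eq:cost} with admissible and computable $H$ if and only if it is effectively closed.
\end{corollary}

\begin{proof}
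Suppose that $Z$ is effectively closed, and that $Q_j$ is listed after $t_j$ steps. Set
\[
g(\theta)=\sup_j\,2^{-t_j}\min\big\{1,\ \dist_\infty(\theta,\RR^k\setminus Q_j)\big\},
\]
where the distance is taken for $\|\cdot\|_\infty$, and $g=0$ if no cube is listed. This function is Lipschitz and nonnegative, and its zero set is $Z$. To evaluate it within $2^{-\nu-1}$, it suffices to run the machine for $\nu+1$ steps. It is therefore efficiently computable, and Corollary \ref{cor:cost} and Remark \ref{rem:computable} apply.

Conversely, let $H$ be admissible and computable. The solution is bounded and Lipschitz, so $H$ may be truncated for large $p$. Explicit monotone finite difference schemes of mesh $h$ then approximate $u$ uniformly with error at most $C\sqrt h$ \cite{CL84,So}. Hence $L$ is computable, and so is $\min L$. Using a Lipschitz constant of $L$, one can list dyadic cubes on which $L>\min L$ and which cover $\{L>\min L\}$.
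\end{proof}

\begin{remark}
Some nonempty effectively closed sets contain no computable point \cite{Sp}, so one fixed problem \eqref{eq:cost} has no computable minimizer. Removing from $[0,1]$ a short interval around $2^{-j}$ whenever the $j$-th Turing machine halts gives a fixed problem for which optimality of a dyadic parameter is undecidable. The second half of the proof also shows that, for computable $H$, Theorem \ref{th:main} cannot hold without a computability assumption on $g$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Hamilton--Jacobi equations with analytic semialgebraic data produce every efficiently computable Lipschitz function, exactly and in finite time. The conservative calculus for ODE flows therefore cannot be extended to first order PDEs by assuming smoothness or tameness of the data. An extension has to use the structure of the equation, for example uniform convexity of the Hamiltonian.

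The Hamiltonians constructed here depend on time and position, and their dimension is large and depends on $g$. The proof does not cover Hamiltonians which depend only on the gradient, low dimensions, scalar conservation laws or strictly hyperbolic systems. It also leaves a gap in complexity: we realize functions computable in linear space and time $2^{o(\nu)}$, while finite differences compute $\nu$ digits of a solution in $2^{O(\nu)}$ operations.

\appendix

\section{Technical results}
\label{sec:appendix}

\begin{proof}[Proof of Lemma \ref{lem:examples}]
Both integrands have modulus $1$. They are affine functions of $\chi^N$, with $\chi=-1$ and $\chi=0$ respectively, where $0^0=1$. The blocks are independent, so the mean of $\chi^N$ over a dyadic interval is $\prod_{l\ge10}(1-(1-\chi)p_l)$, where $p_l$ is the conditional probability that the block of length $l$ is constant. Each $p_l$ is zero or a power of $2$ which is read from the prescribed digits, and $p_l=2^{1-l}$ for blocks with no prescribed digit. If $\theta$ has $\nu$ digits, $[0,\theta]$ is a union of at most $\nu$ dyadic intervals. For each of them it suffices to multiply $O(\nu)$ factors with $O(\nu)$ digits of accuracy. This takes linear space and polynomial time.

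For $\chi=-1$, the mean over any dyadic interval has modulus less than $1$, so both signs occur with positive measure. Let $h_l=2^{-(10+\dots+l)}$. If the block of length $l$ of $\theta$ consists of zeros, then $N(\theta+h_l)=N(\theta)-1$. On any interval $I$, the $L^1$ norm of $g_1'(\cdot+h_l)-g_1'$ is thus at least $|I|2^{-l}$ for large $l$. This is not $O(h_l^s)$ for any $s>0$, which proves (i).

Almost every point close enough to a given dyadic number has a constant block, of zeros on its right and of ones on its left. The set $\{N\ge1\}$ has measure at most $\sum_{l\ge10}2^{1-l}=2^{-8}$. These two facts give (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:counter}]
Let $B=2^{40}$. Starting from $\theta_0=0$, choose $\theta_{i+1}$ freely in $\theta_i+B^{-i-1}\{0,\dots,B-1\}^k$. The possible limits are all the points of $[0,1]^k$. Let $\hat g_0$ be an integer within distance $1$ of $g(0)$. For $i\ge1$, let $\hat g_i\in B^{-i}\ZZ$ be the computed approximation of $g(\theta_i)$, within $B^{-i}$. Put
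\[
d_0=(0,\hat g_0),\qquad d_{i+1}=B^{i+1}(\theta_{i+1}-\theta_i,\ \hat g_{i+1}-\hat g_i).
\]
As $g$ is Lipschitz, the $d_i$ lie in a fixed finite subset of $\ZZ^{k+1}$. Moreover $\sum_iB^{-i}d_i=(\theta,g(\theta))$, where $\theta=\lim\theta_i$.

Let task $i$ consist of choosing $\theta_{i+1}$, computing $d_{i+1}$, and updating the stored values $(i,\theta_i,\hat g_i)$. A one tape Turing machine performs it in space $O(i+1)$ and time $O(2^{i/2})$. Its tape can be seen as two stacks. Deal the symbols of each stack cyclically onto $m$ stacks, and keep the current residue modulo $m$ in the finite control. Encode each of the $2m$ stacks by an integer, in a fixed base. If $m$ is large enough, these integers are $O(2^{i/2})$ during task $i$. Reading, pushing or popping a symbol amounts to a multiplication or a division by the base. With an auxiliary counter, this takes $O(2^{i/2})$ increments, decrements and zero tests \cite{FMR}. A counter machine thus performs task $i$ in at most $C2^i$ steps. Fix an integer $s_0>C+1$.

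Add a timer made of two counters, which runs in parallel and starts at $(s_0,0)$. At each step, one of them decreases by $1$ and the other increases by $2$. When the decreasing one reaches zero, they exchange roles and a new phase begins. If steps are numbered from $s_0$, phase $i$ consists of the steps $s_02^i\le j<s_02^{i+1}$. During phase $i$, the machine holds $d_i$ in its finite control, performs task $i$, and then waits. At each step of this phase it emits $s_0^{40}d_i/(1-B^{-1})$, so the phase contributes exactly $B^{-i}d_i$ to the output.

Finally, store the state of the finite control in one more integer coordinate. Each transition then adds a fixed vector, and is allowed when each coordinate lies in a given interval. This is a counter system. It never blocks, and its outputs are the points of $\graph g$.
\end{proof}

\begin{lemma}[A Hardy inequality]
\label{lem:hardy}
Let $\kappa(s)=1-\cos2\pi s$. There is $C$ such that every locally Lipschitz $f\colon(0,1)\to\CC$ satisfies
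\[
\int_0^1\kappa\,|f-f(\tfrac12)|^2\,ds\le C\int_0^1\kappa^2|f'|^2\,ds.
\]
\end{lemma}

\begin{proof}
By symmetry it suffices to work on $(0,\frac12]$, where $\kappa(s)$ is comparable to $s^2$. The Cauchy--Schwarz inequality gives $|f(s)-f(\frac12)|^2\le s^{-1}\int_s^{1/2}r^2|f'(r)|^2dr$. Multiplying by $s^2$ and using Fubini's theorem, we get $\int_0^{1/2}s^2|f-f(\frac12)|^2ds\le\frac12\int_0^{1/2}r^4|f'|^2dr$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AM} E. Asarin and O. Maler. Achilles and the tortoise climbing up the arithmetical hierarchy. \emph{J. Comput. System Sci.} 57, 1998.
\bibitem{BCD} M. Bardi and I. Capuzzo-Dolcetta. \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}. Birkh\"auser, 1997.
\bibitem{BE} M. Bardi and L. C. Evans. On Hopf's formulas for solutions of Hamilton--Jacobi equations. \emph{Nonlinear Anal.} 8, 1984.
\bibitem{BDR} S. Bianchini, C. De Lellis and R. Robyr. SBV regularity for Hamilton--Jacobi equations in $\RR^n$. \emph{Arch. Ration. Mech. Anal.} 200, 2011.
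\bibitem{BDN} S. Bianchini, P. Dutta and K. T. Nguyen. Metric entropy for Hamilton--Jacobi equation with uniformly directionally convex Hamiltonian. arXiv:2012.10577.
\bibitem{BLPV} J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter. Geometric and computational hardness of bilevel programming. arXiv:2407.12372.
\bibitem{BP} J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.} 188, 2021.
\bibitem{BPT} J. Bolte, E. Pauwels and C. Traor\'e. The adjoint state method for parametric definable optimization without smoothness or uniqueness. arXiv:2603.26503.
\bibitem{BW} J. M. Borwein and X. Wang. Lipschitz functions with maximal Clarke subdifferentials are generic. \emph{Proc. Amer. Math. Soc.} 128, 2000.
\bibitem{CS} P. Cannarsa and C. Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.
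\bibitem{CR} P. Cardaliaguet and C. Rainer. On a continuous-time game with incomplete information. \emph{Math. Oper. Res.} 34, 2009.
\bibitem{CMPP} R. Cardona, E. Miranda, D. Peralta-Salas and F. Presas. Constructing Turing complete Euler flows in dimension 3. \emph{Proc. Natl. Acad. Sci. USA} 118, 2021.
\bibitem{CL84} M. G. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton--Jacobi equations. \emph{Math. Comp.} 43, 1984.
\bibitem{CL86} M. G. Crandall and P.-L. Lions. On existence and uniqueness of solutions of Hamilton--Jacobi equations. \emph{Nonlinear Anal.} 10, 1986.
\bibitem{DD} A. Daniilidis and D. Drusvyatskiy. Pathological subgradient dynamics. \emph{SIAM J. Optim.} 30, 2020.
\bibitem{Ev} L. C. Evans. Adjoint and compensated compactness methods for Hamilton--Jacobi PDE. \emph{Arch. Ration. Mech. Anal.} 197, 2010.
\bibitem{FMR} P. C. Fischer, A. R. Meyer and A. L. Rosenberg. Counter machines and counter languages. \emph{Math. Systems Theory} 2, 1968.
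\bibitem{Is} H. Ishii. Uniqueness of unbounded viscosity solution of Hamilton--Jacobi equations. \emph{Indiana Univ. Math. J.} 33, 1984.
\bibitem{Ka} R. Kaufman. A singular map of a cube onto a square. \emph{J. Differential Geom.} 14, 1979.
\bibitem{MP} S. Marx and E. Pauwels. Path differentiability of ODE flows. arXiv:2201.03819.
\bibitem{Pa} E. Pauwels. Conservative parametric optimality and the ridge method for tame min-max problems. arXiv:2104.00283.
\bibitem{PG} N. A. Pierce and M. B. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. \emph{SIAM Rev.} 42, 2000.
\bibitem{So} P. E. Souganidis. Approximation schemes for viscosity solutions of Hamilton--Jacobi equations. \emph{J. Differential Equations} 59, 1985.
\bibitem{Sp} E. Specker. Der Satz vom Maximum in der rekursiven Analysis. In \emph{Constructivity in Mathematics}, North-Holland, 1959.
\bibitem{Tao} T. Tao. On the universality of potential well dynamics. \emph{Dyn. Partial Differ. Equ.} 14, 2017.
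\bibitem{TY} H. V. Tran and Y. Yu. Pathological viscosity solutions of Hamilton--Jacobi equations. arXiv:2610.05736.
\bibitem{Tre} E. Tr\'elat. Global subanalytic solutions of Hamilton--Jacobi type equations. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 23, 2006.
\bibitem{Ul} S. Ulbrich. A sensitivity and adjoint calculus for discontinuous solutions of hyperbolic conservation laws with source terms. \emph{SIAM J. Control Optim.} 41, 2002.
\end{thebibliography}

\end{document}
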